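# A Short Proof of the Variance Formula Behind More Robust Doubly Robust Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variance of the doubly robust (DR) estimator for off-policy evaluation in reinforcement learning (RL). The main theorem of Farajtabar, Chow and Ghavamzadeh (2018) expresses this variance through sampled returns, and is the basis of their *more robust doubly robust* (MRDR) estimator. Existing derivations apply the law of total variance along the trajectory, which introduces unknown conditional means that must then be removed. We instead compare DR with importance sampling. Expanding one square gives the difference between their variances, and the theorem follows from a telescoping sum. The same expansion gives the contextual bandit theorem and the quadratic MRDR loss. The formulas contain errors as originally printed. We prove the corrected identities, with their exact constants, and show by example that the corrections are necessary.

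## 1. Introduction

When a new treatment rule or recommendation strategy is too risky to try, its performance has to be predicted from records of earlier decisions. This task, *off-policy evaluation* (OPE), has a long history in contextual bandits (e.g., Dudík et al. 2011) and RL (e.g., Precup et al. 2000; Jiang & Li 2016; Thomas & Brunskill 2016). The DR estimator corrects importance sampling (IS) with a learned model. Farajtabar et al. (2018), abbreviated FCG below, train this model to minimize the variance of the estimator. Their main result, Theorem 2, is the variance formula that makes this possible in RL.

Three lines of work bear on that formula.

**1) Recursion over the horizon.** Jiang & Li (2016) give a recursion for the DR variance in terms of the unknown model error. FCG prove their formula by induction, followed by a calculation that replaces conditional means with sampled returns. Their bandit theorem has a separate proof, which first derives a formula containing the model error and then eliminates that error.

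**2) Total variance decomposition.** Kallus & Uehara (2019, Theorem 4.1) obtain the conditional-mean form of the variance from the law of total variance. This is the shortest earlier route that we know, although it stops before the replacement step. In policy gradient estimation, Cheng et al. (2019, Fact 1) use such a decomposition to show that each control variate changes only one component of the variance.

**3) Control variates.** Thomas & Brunskill (2016) derive DR as IS minus a mean-zero control variate. Choosing the control variate to minimize variance has been studied for one decision (Rubin & van der Laan 2008; Cao et al. 2009; Vlassis et al. 2019) and for longitudinal data with dropout (Tsiatis et al. 2011). The martingale structure of the correction terms is standard in the missing-data literature.

In this paper, we show that the third viewpoint proves FCG's theorem directly. We first compute the *difference* between the DR and IS variances. We then observe that each summand in FCG's formula is one term of this difference plus one term of a telescoping sum. The control-variate form and the orthogonality of martingale differences are known tools; our contribution is the resulting proof. It needs no induction, law of total variance, Bellman equation, or true value function, and it does not rely on the bandit case. Finally, we derive the MRDR loss for RL, which FCG state by analogy with bandits.

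## 2. Preliminaries

In this section, we fix the setting, following FCG's notation where possible.

### 2.1. Markov Decision Processes

Consider a Markov decision process with state space $\mathcal X$, finite action set $\mathcal A$, bounded rewards, discount factor $\gamma$, and horizon $T$. A trajectory consists of the triples $(x_t,a_t,r_t)$ for $t=0,\dots,T-1$. The performance of a policy $\pi$ is the expectation $\rho^\pi$ of $\sum_t\gamma^tr_t$ under $\pi$. A contextual bandit has $T=1$.

Let $\mathcal H_t$ be the $\sigma$-field generated by the triples *before* step $t$. Thus $\mathcal H_0$ is trivial, and all the triples are $\mathcal H_T$-measurable. We write $\mathbb E_t$ and $\mathbb V_t$ for expectation and variance given $\mathcal H_t$. FCG denote these by $\mathbb E_{\mathcal F_{t:T-1}}$ and $\mathbb V_{\mathcal F_{t:T-1}}$.

### 2.2. Off-policy Evaluation Problem

We observe $n$ independent trajectories of a known behavior policy $\pi_b$ and wish to estimate $\rho^{\pi_e}$ for an evaluation policy $\pi_e$. Expectations are under $\pi_b$ unless marked otherwise.

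**Assumption 1 (Absolute Continuity).** At every state, the support of $\pi_e$ is contained in that of $\pi_b$.

Sums and vectors over actions at a state $x$ range over the support of $\pi_b(\cdot|x)$. Define

$$\omega(x,a)=\frac{\pi_e(a|x)}{\pi_b(a|x)},\qquad \omega_t=\omega(x_t,a_t),\qquad \omega_{s:t}=\prod_{\tau=s}^t\omega_\tau,\qquad W_t=\gamma^t\omega_{0:t-1},$$

with empty products equal to $1$. Note that $W_t$ is $\mathcal H_t$-measurable. A term multiplied by $W_t$ is taken to be zero where $W_t=0$. Since $a_t$ is drawn from $\pi_b(\cdot|x_t)$, every function $f$ satisfies

$$\mathbb E\big[\omega_tf(x_t,a_t)\mid\mathcal H_t,x_t\big]=\sum_a\pi_e(a|x_t)f(x_t,a).\tag{1}$$

## 3. Existing Approaches to OPE

Before stating the results in Section 4, we recall the two estimators and the usual route to the DR variance.

### 3.1. Importance Sampling Estimators

The step-wise IS estimate from one trajectory, and the weighted return from step $t$, are

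$$Y=\sum_{t=0}^{T-1}\gamma^t\omega_{0:t}r_t,\qquad \bar R_t=\sum_{\tau=t}^{T-1}\gamma^{\tau-t}\omega_{t+1:\tau}r_\tau .$$

A change of measure gives $\mathbb E[Y]=\rho^{\pi_e}$ (Precup et al. 2000). Splitting the sum at $t$ shows that

$$Y-W_t\omega_t\bar R_t=\sum_{s<t}\gamma^s\omega_{0:s}r_s\quad\text{is }\mathcal H_t\text{-measurable}.\tag{2}$$

### 3.2. Doubly Robust Estimators

Fix a model $\widehat Q(x,a;\beta)$ and let $\widehat V(x;\beta)=\sum_a\pi_e(a|x)\widehat Q(x,a;\beta)$. We usually suppress $\beta$. The DR estimator $\hat\rho_{\rm DR}(\beta)$ is the average over the $n$ trajectories of

$$Z=Y-\sum_{t=0}^{T-1}M_t,\qquad M_t=W_tm_t,\qquad m_t=\omega_t\widehat Q(x_t,a_t)-\widehat V(x_t).\tag{3}$$

Hence $n\mathbb V(\hat\rho_{\rm DR})=\mathbb V(Z)$. The variable $M_t$ is $\mathcal H_{t+1}$-measurable, and (1) gives

$$\mathbb E[m_t\mid\mathcal H_t,x_t]=0,\qquad\text{so}\qquad \mathbb E_t[M_t]=0.\tag{4}$$

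FCG leave integrability implicit. We use the following condition, which holds, for example, when $\omega$ and $\widehat Q$ are bounded. Appendix C.3 shows that for the main theorem it can be weakened to finiteness of the terms in the formula.

**Assumption 2 (Second Moments).** Each $\gamma^t\omega_{0:t}r_t$ and each $M_t$ is square integrable.

The induction of FCG and the argument of Kallus & Uehara (2019) both lead to

$$\mathbb V(Z)=\sum_{t=0}^{T-1}\mathbb E\Big[W_t^2\,\mathbb V_t\big(\omega_t\,\mathbb E_{t+1}[\bar R_t]-m_t\big)\Big].\tag{5}$$

Reaching (5) requires decomposing the variance over time and identifying the conditional means of $Z$. One must then trade the unknown $\mathbb E_{t+1}[\bar R_t]$ for $\bar R_t$ to obtain the theorem, and expand the conditional variances again to obtain a loss. We do not pass through (5).

## 4. Variance Formulas for More Robust Doubly Robust Estimators

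In this section, we derive FCG's formulas from a single comparison with IS. Assumptions 1 and 2 are in force.

**Proposition 1.** *We have $\mathbb E[Z]=\mathbb E[Y]$ and*

$$\mathbb V(Z)=\mathbb V(Y)+\sum_{t=0}^{T-1}g_t,\qquad g_t=\mathbb E\big[M_t^2-2YM_t\big].\tag{6}$$

*Proof.* See Appendix A. ∎

### 4.1. The Variance for Contextual Bandits

Let $e$ be the all-ones vector and $\mathbb I(a)$ the coordinate vector of action $a$. Define

$$\Omega(x)=\mathrm{diag}\big[1/\pi_b(a|x)\big]_a-ee^\top,\qquad q_\beta(x,a,y)=\big[\pi_e(a'|x)\widehat Q(x,a')\big]_{a'}-y\,\mathbb I(a),$$

$$\sigma^2(x)=\sum_a\pi_e(a|x)\,\omega(x,a)\widehat Q(x,a)^2-\widehat V(x)^2 .$$

**Theorem 1** (FCG's Theorem 1, corrected). *The matrix $\Omega(x)$ is positive semi-definite. For $T=1$, omitting time indices,*

$$n\mathbb V(\hat\rho_{\rm DR})=\mathbb E\Big[\omega\Big(\sigma^2(x)-2r\big(\omega\widehat Q(x,a)-\widehat V(x)\big)\Big)+\omega^2r^2\Big]-(\rho^{\pi_e})^2.\tag{7}$$

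*If $C=\mathbb E\big[\big(1+\omega-1/\pi_b(a|x)\big)\omega r^2\big]-(\rho^{\pi_e})^2$ is finite, then also*

$$n\mathbb V(\hat\rho_{\rm DR})=\mathbb E\big[\omega\,q_\beta(x,a,r)^\top\Omega(x)\,q_\beta(x,a,r)\big]+C.\tag{8}$$

*Proof.* See Appendix B. ∎

FCG write $-(\rho^{\pi_e})^2$ as $\mathbb V(U)-\mathbb E[U^2]$ with $U=\mathbb E_{\pi_e}[r(x,a)]$, which is the same number. The only correction is that their $C$ has $1/\pi_b^2$ in place of $1/\pi_b$. To see that it is needed, take two actions, uniform $\pi_e=\pi_b$, $r\equiv1$, and $\widehat Q\equiv0$. Both sides of (8) are $0$, whereas the printed constant gives a variance of $-2$.

### 4.2. The Variance for Reinforcement Learning

We now state the main theorem.

**Theorem 2** (FCG's Theorem 2, corrected). *For every horizon $T$,*

$$n\mathbb V(\hat\rho_{\rm DR})=\sum_{t=0}^{T-1}\mathbb E\Big[\gamma^{2t}\omega_{0:t-1}^2\Big\{\mathbb V_t\Big(\omega_t\big(\bar R_t-\widehat Q(x_t,a_t)\big)+\widehat V(x_t)\Big)+C_t\Big\}\Big],\tag{9}$$

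*where $C_t=\mathbb E_t\big[\omega_t^2\varepsilon_t^2-2\omega_t^2\bar R_t\varepsilon_t\big]$, with $\varepsilon_t=\bar R_t-\mathbb E_{t+1}[\bar R_t]$, does not depend on $\beta$.*

*Proof.* The $t$-th summand equals $g_t+\mathbb E[\mathbb V_t(Y)]-\mathbb E[\mathbb V_{t+1}(Y)]$, so the sum telescopes to (6). See Appendix C.1. ∎

The term $C_t$ is exactly FCG's, but their printed display (13) differs from (9) in three places:

**1)** $\widehat V(x_t)$ stands outside the variance.

**2)** $C_t$ is not multiplied by $\gamma^{2t}\omega_{0:t-1}^2$.

**3)** Each summand has the additional term $\mathbb E\big[\gamma^{2t-2}\omega_{0:t-1}^2\mathbb V_{t+1}(\bar R_t)\big]$.

The printed identity is false, and Appendix C.4 shows that all three corrections are needed. Equation (9) is the version that FCG's argument supports and their method uses. They put $\widehat V$ inside the variance when they define the optimal parameter, and their proof yields a weighted $C_t$ and no additional term.

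The MRDR loss also follows directly from Proposition 1.

**Corollary 1.** *Let*

$$J(\beta)=\sum_{t=0}^{T-1}\mathbb E\big[W_t^2\omega_t\,q_\beta(x_t,a_t,\bar R_t)^\top\Omega(x_t)\,q_\beta(x_t,a_t,\bar R_t)\big],$$

*and let $J_0=\sum_t\mathbb E\big[W_t^2\omega_t\big(1/\pi_b(a_t|x_t)-1\big)\bar R_t^2\big]$ be its value for $\widehat Q\equiv0$. If $J_0<\infty$, then*

$$n\mathbb V(\hat\rho_{\rm DR})-\mathbb V(Y)=J(\beta)-J_0.\tag{10}$$

*If $J_0=\infty$, then $J(\beta)=\infty$ for every $\beta$.*

*Proof.* See Appendix C.2. ∎

For deterministic $\pi_e$, only samples with $a_t=\pi_e(x_t)$ contribute. On these, $q_\beta=(\widehat Q(x_t,a_t)-\bar R_t)\,\mathbb I(a_t)$, so $J$ is a least-squares loss with weights $W_t^2\big(1-\pi_b(a_t|x_t)\big)/\pi_b(a_t|x_t)^2$. The further factor $\omega_t$ in FCG's display (16) should therefore be removed.

### 4.3. Other Properties of the MRDR Estimators

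FCG accompany their theorems with two further claims, which we record with explicit hypotheses. The arguments are standard and are given in Appendix D.

**Strong Consistency.** Suppose that $\beta_n\to\beta^*$ almost surely for a fixed $\beta^*$, as in FCG's argument. Suppose also that $\omega$ is bounded and that, for $\beta$ near $\beta^*$, the model is uniformly bounded and continuous in $\beta$. Then $\hat\rho_{\rm DR}(\beta_n)\to\rho^{\pi_e}$ almost surely.

**Optimality.** By (10), a minimizer of $J$ has the least variance within the model class. If the class contains the true, time-dependent action-value function, the minimizer has the least variance among all DR estimators (cf. Jiang & Li 2016). We do not claim FCG's optimality among all unbiased, consistent, asymptotically normal estimators, which fails without a condition on the class. For example, take a one-context bandit with $r\equiv1$ and $\pi_e\ne\pi_b$. The class $\{\widehat Q\equiv0\}$ gives positive variance, while $\widehat Q\equiv1$ gives variance zero.

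## 5. Conclusions

In this paper, we proved the variance formula behind MRDR by expanding one square and summing a telescoping series. The same expansion gave the bandit formulas and the MRDR loss. The proof of Theorem 2 uses only (2) and (4), so it also covers history-dependent policies and models, non-Markov dynamics, and general action spaces with $\omega$ a density ratio.

The argument does not cover **1)** an estimated behavior policy, for which (4) can fail, or **2)** self-normalized weights, which couple the trajectories.

## References

Cao, W., Tsiatis, A. A., and Davidian, M. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 96(3):723–734, 2009.

Cheng, C.-A., Yan, X., and Boots, B. Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263, 2019.

Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. In *ICML*, 2011. arXiv:1103.4601.

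Farajtabar, M., Chow, Y., and Ghavamzadeh, M. More robust doubly robust off-policy evaluation. In *ICML*, PMLR 80:1447–1456, 2018. arXiv:1802.03493.

Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016. arXiv:1511.03722.

Kallus, N. and Uehara, M. Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. In *NeurIPS*, 2019. arXiv:1906.03735, whose theorem numbering we use.

Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. In *ICML*, 2000.

Rubin, D. B. and van der Laan, M. J. Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics*, 4(1), 2008.

Thomas, P. S. and Brunskill, E. Data-efficient off-policy policy evaluation for reinforcement learning. In *ICML*, 2016. arXiv:1604.00923.

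Tsiatis, A. A., Davidian, M., and Cao, W. Improved doubly robust estimation when data are monotonely coarsened, with application to longitudinal studies with dropout. *Biometrics*, 67(2):536–545, 2011.

Vlassis, N., Bibaut, A., Dimakopoulou, M., and Jebara, T. On the design of estimators for bandit off-policy evaluation. In *ICML*, PMLR 97:6468–6476, 2019.

## A. Proof of Proposition 1

By (4), $\mathbb E[M_t]=0$, and $\mathbb E[M_sM_t]=\mathbb E\big[M_s\,\mathbb E_t[M_t]\big]=0$ for $s<t$. Thus $\mathbb E[Z]=\mathbb E[Y]$ and

$$\mathbb V(Z)-\mathbb V(Y)=\mathbb E\Big[\Big(Y-\sum_tM_t\Big)^2-Y^2\Big]=\sum_t\mathbb E\big[M_t^2-2YM_t\big].\qquad∎$$

## B. Proofs of Section 4.1

We work at a general step $t$, so that the calculation also serves for Corollary 1. We have

$$g_t\overset{\text{(a)}}{=}\mathbb E\big[W_t^2\big(m_t^2-2\omega_t\bar R_tm_t\big)\big]\overset{\text{(b)}}{=}\mathbb E\big[W_t^2\omega_t\big(\sigma^2(x_t)-2\bar R_tm_t\big)\big].\tag{11}$$

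**(a)** By (2) and (4), $\mathbb E\big[(Y-W_t\omega_t\bar R_t)M_t\big]=0$.

**(b)** By (1), both $m_t^2$ and $\omega_t\sigma^2(x_t)$ have conditional mean $\sigma^2(x_t)$ given $(\mathcal H_t,x_t)$.

For $T=1$ we have $Y=\omega r$ and $\mathbb V(Y)=\mathbb E[\omega^2r^2]-(\rho^{\pi_e})^2$, so (6) and (11) give (7).

Next, let $v=\big[\pi_e(a|x_t)\widehat Q(x_t,a)\big]_a$. From the definition of $\Omega=\Omega(x_t)$,

$$v^\top\Omega v=\sigma^2(x_t),\qquad v^\top\Omega\,\mathbb I(a_t)=m_t,\qquad \mathbb I(a_t)^\top\Omega\,\mathbb I(a_t)=\frac1{\pi_b(a_t|x_t)}-1 .$$

Therefore $q_\beta=v-\bar R_t\mathbb I(a_t)$ satisfies

$$q_\beta^\top\Omega\,q_\beta=\sigma^2(x_t)-2\bar R_tm_t+\Big(\frac1{\pi_b(a_t|x_t)}-1\Big)\bar R_t^2.\tag{12}$$

Substituting (12) into (7) gives (8). Finally, $u^\top\Omega(x)u$ is the variance of $u_a/\pi_b(a|x)$ under $a\sim\pi_b(\cdot|x)$, so it is nonnegative. ∎

## C. Proofs of Section 4.2

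### C.1. Proof of Theorem 2

Let $s_t=\mathbb E[\mathbb V_t(Y)]$, so that $s_0=\mathbb V(Y)$ and $s_T=0$. The variable inside the variance in (9) is $\omega_t\bar R_t-m_t$. Using (2) and then (4),

$$\mathbb E\big[W_t^2\,\mathbb V_t(\omega_t\bar R_t-m_t)\big]=\mathbb E\big[\mathbb V_t(Y-M_t)\big]=s_t+g_t .$$

Both $\mathbb E_{t+1}[\varepsilon_t^2]$ and $\mathbb E_{t+1}[\bar R_t\varepsilon_t]$ equal $\mathbb V_{t+1}(\bar R_t)$, so $C_t=-\mathbb E_t\big[\omega_t^2\,\mathbb V_{t+1}(\bar R_t)\big]$. Since $W_t\omega_t$ is $\mathcal H_{t+1}$-measurable, (2) gives

$$\mathbb E\big[W_t^2C_t\big]=-\mathbb E\big[\mathbb V_{t+1}(W_t\omega_t\bar R_t)\big]=-s_{t+1}.$$

By Proposition 1, the right side of (9) is therefore

$$\sum_{t=0}^{T-1}(s_t-s_{t+1}+g_t)=\mathbb V(Y)+\sum_{t=0}^{T-1}g_t=\mathbb V(Z).\qquad∎$$

### C.2. Proof of Corollary 1

Multiply (12) by $W_t^2\omega_t$, take expectations, and sum over $t$. By (11), $J(\beta)=\sum_tg_t+J_0$. Each $g_t$ is finite, and Proposition 1 completes the proof. ∎

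### C.3. The Moment Assumption

Theorem 2 holds whenever the $M_t$ are integrable and the terms $\mathbb E[\mathbb V_t(Y-M_t)]$ of (9) are finite, even if IS has infinite variance. Indeed, by (2) alone, the theorem is the identity

$$\mathbb V\Big(Y-\sum_tM_t\Big)=\sum_t\mathbb E\big[\mathbb V_t(Y-M_t)-\mathbb V_{t+1}(Y)\big].$$

Appendices A and C.1 prove this for any square-integrable $\mathcal H_T$-measurable $Y$ and any square-integrable martingale differences $M_t$. Since $M_0$ is $\mathcal H_1$-measurable, neither side changes if we replace $(Y,M_0)$ by $(Y-M_0,0)$. After this replacement, $Y$ is square integrable by the hypothesis at $t=0$. So is each

$$M_t=\big(Y-\mathbb E_t[Y]\big)-\big(Y-M_t-\mathbb E_t[Y-M_t]\big),$$

by the hypothesis at $t$. ∎

### C.4. Necessity of the Corrections

Take one state, one action, $T=3$, $0<\gamma<1$, and $\widehat Q\equiv1$. Let the rewards be independent fair bits, with variance $\nu=1/4$. All importance ratios equal $1$, and

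$$-C_t=\mathbb V_{t+1}(\bar R_t)=\nu(\gamma^2+\gamma^4),\quad \nu\gamma^2,\quad 0\qquad\text{for }t=0,1,2 .$$

Both sides of (9) equal $\nu(1+\gamma^2+\gamma^4)$. The three discrepancies listed in Section 4.2 add to the right side, respectively,

$$3,\qquad -\nu\gamma^2(1-\gamma^2),\qquad \nu(1+2\gamma^2).$$

The middle number is nonzero and smaller in magnitude than either of the others, which are positive. Hence no nonempty subset of the discrepancies cancels. ∎

## D. Proofs of Section 4.3

**Strong Consistency.** Let $h_k=\sup_{\|\beta-\beta^*\|\le1/k}|Z(\beta)-Z(\beta^*)|$. By continuity, these variables are measurable and decrease to $0$, and they are bounded for large $k$. Apply the strong law of large numbers to $Z(\beta^*)$ and to each such $h_k$. Almost surely, for all large $k$,

$$\limsup_n\big|\hat\rho_{\rm DR}(\beta_n)-\rho^{\pi_e}\big|\le\mathbb E[h_k].$$

The right side tends to $0$ by dominated convergence. ∎

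**Optimality.** By the Markov property, $\mathbb E[\bar R_t\mid\mathcal H_t,x_t,a_t]$ is the true action value $Q_t^{\pi_e}(x_t,a_t)$. Let $m_t^*$ be $m_t$ for this model. In the middle expression of (11), conditioning replaces $\omega_t\bar R_t$ by $\omega_tQ_t^{\pi_e}(x_t,a_t)$. The latter differs from $m_t^*$ by a function of $x_t$, which contributes nothing by (4). Hence

$$g_t=\mathbb E\big[W_t^2(m_t-m_t^*)^2\big]-\mathbb E\big[W_t^2(m_t^*)^2\big].$$

The true action-value function therefore minimizes every $g_t$, and so minimizes (6). ∎
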